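# A Merger Formula for Data

Claude

*Autonomous unpublished manuscript*

### The Value of a Combined Dataset from the Learning Curves of Its Parts

**Abstract**

This paper shows that the predictive value of a merged dataset can be computed from the stand-alone learning curves of the merging firms, without knowing the statistical model. The target variable is the sum of Gaussian noise and many small independent components. The covariates, functional forms, dimensions and priors of the components are arbitrary. I prove that: (i) one explicit formula maps the firms' learning curves into the merged curve, with an error bound that is uniform over models and over the number of firms; (ii) under Gaussian priors a merger at most doubles the value of data, and this factor is sharp; and (iii) under sparse priors the ratio is unbounded, covariates can be substitutes, and a merger can create a tipping point that neither party has.

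**JEL Classification:** C11, D83, L12, L41.

**Keywords:** Value of data, Learning curves, Economies of scope, Data-driven mergers.

## 1 Introduction

Firms that hold different information about the same people often defend a merger by arguing that their data are worth more together than apart. The claim is hard to check, because the combined dataset does not yet exist. What each party can measure is its own *learning curve*: the share $V_i(n)$ of the variance of the target that it predicts after training on $n$ observations. Is that enough to value the merger?

Colla Rizzi (2025) gives such claims a statistical foundation. In a linear model with Gaussian priors, observing one covariate removes noise from the estimation of the others, which generates economies of scope. He closes by calling for a valuation formula for data comparable to the Black–Scholes–Merton formula for options. Two obstacles separate his expression from that goal. It requires the analyst to know the model and the signal of every covariate. It is also derived for a number of covariates $t$ that is small relative to $n$. Its non-additive part is then at most $t/n$, which is smaller than its remainder $O(\sqrt{t/n})$.

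I obtain a formula that faces neither obstacle. Up to a vanishing error, the value $V$ of the merged dataset with $n$ observations solves

$$
V=\sum_i V_i(n_i),\qquad \frac{n_i}{1-V_i(n_i)}=\frac{n}{1-V}\quad\text{for every firm } i. \tag{1}
$$

When (1) has several solutions, an explicit variational problem selects the right one, again from the stand-alone curves alone (Theorem 2). The covariates may be numbers, texts or images. Their effects may be linear, sparse, or given by a neural network with unknown weights. None of this enters the formula or its error bound. What matters is that the target adds up many small independent components.

The formula has three implications. First, *economies of scope are economies of scale*. In (1), each party contributes what it would earn alone with a larger sample $n_i\ge n$. Firms that have exhausted the returns to observations therefore gain nothing from a merger beyond the sum of their values.

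Second, *Gaussian priors cap the gain*. If the merged value is $V$, the stand-alone values sum to at least $V/(1+V)$.

Third, *other priors do not*. Three datasets can be worthless alone and in pairs, yet explain 90% of the variance together. Two firms with concave learning curves can merge into a firm whose curve jumps.

**Related Literature.** Economic models of data combination usually take the synergy as a primitive (de Cornière and Taylor 2024; Calzolari, Cheysson and Rovatti 2025). In Dubus and Legros (2026), firms share data in order to discover it. Carballa-Smichowski et al. (2025) estimate it from data that have already been combined. Haghifam et al. (2026) study private assessments of whether to pool observations, and Dasaratha, Ortner and Zhu (2025) price averages of separately trained models. I show that the synergy between sets of covariates is identified by separate measurements.

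The closest mathematical work is on the replica formula for random linear estimation, predicted by Tanaka (2002) and Guo and Verdú (2005). Reeves and Pfister (2016) prove it for i.i.d. coefficients and Gaussian covariates, under a single-crossing condition. Barbier et al. (2020) allow i.i.d. blocks of coefficients of fixed dimension. Barbier et al. (2019) treat generalized linear models with i.i.d. coefficients and independent design entries. My Theorem 1 is a formula of this type for nonlinear additive models, uniform over covariate distributions, dimensions and priors. That uniformity is what allows the model to be eliminated in Theorem 2.

The proof uses the adaptive interpolation of Barbier and Macris (2019). It also uses a conditional central limit argument in the style of Diaconis and Freedman (1984) and Reeves and Pfister (2016). Reeves (2017) proposes that the components of a multilayer network become additive after a Legendre transform, and proves this for Gaussian networks. The transforms below are in the same spirit, but they act on learning curves.

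## 2 Model Setup

### 2.1 Data-Generating Process

There is a finite or countable set $\mathcal K$ of *sources*. Source $k$ has a covariate $x_k$ with law $\mu_k$, an unknown parameter $\theta_k$ with an arbitrary prior, and a measurable real effect $f_k(\theta_k,x_k)$. Covariates and parameters take values in arbitrary standard Borel spaces. The target variable of individual $i$ is

$$
y^i=\sum_{k\in\mathcal K} f_k(\theta_k,x_k^i)+\sigma\xi^i,\qquad \xi^i\sim\mathcal N(0,1),\quad \sigma>0 .
$$

All the $\theta_k$, $x_k^i$ and $\xi^i$ are independent. Dependence within a source is unrestricted. Effects are centered: $\int f_k(\theta,x)\,\mu_k(dx)=0$ for every $\theta$. I also write $f_k$ for the random element $f_k(\theta_k,\cdot)$ of $L^2(\mu_k)$.

**Signal and Granularity.** The *signal* of source $k$ is $s_k=\mathbb E[f_k(\theta_k,x_k)^2]>0$. Let $S(A)=\sum_{k\in A}s_k$, and normalize $\operatorname{Var}y=S(\mathcal K)+\sigma^2=1$. The *granularity* of the economy is

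$$
\eta=\sum_{k\in\mathcal K}\mathbb E[f_k(\theta_k,x_k)^4].
$$

With $K$ comparable sources of bounded kurtosis, $\eta$ is of order $1/K$. A firm may own many sources, so small $\eta$ does not require small firms.

The specification of Colla Rizzi (2025) is $f_k=\beta_kx_k$ with both factors Gaussian, for which $\eta=9\sum_k s_k^2$. I add the noise $\sigma\xi$, and I use the exact posterior in place of his Gaussian working likelihood.

### 2.2 Training and Prediction Datasets

A firm with training sources $T\subseteq\mathcal K$ observes $D_T^n=\{(y^i,x_T^i)\}_{i\le n}$. It then predicts $y$ for a new individual from the covariates $x_P$, where $P\subseteq T$.

**Definition 1 (Value and Learning Curve).** The value of the dataset is

$$
V(n,T,P)=1-\mathbb E\big[(y-\mathbb E[y\mid D_T^n,x_P])^2\big],
$$

with real $n$ rounded down. The *learning curve* of $T$ is $V_T(n)=V(n,T,T)$, and its *cumulative value* is

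$$
W_T(n)=\int_0^n-\log\big(1-V_T(m)\big)\,dm .
$$

**Lemma 1 (Superadditivity).** *We have*
$$
V(n,T,P)=\sum_{k\in P}\mathbb E\big\|\mathbb E[f_k\mid D_T^n]\big\|^2 .
$$
*Hence value is additive in $P$, nondecreasing in $n$ and $T$, and at most $S(P)$. If $(A_i)$ is a partition of $T$, then $V_T\ge\sum_iV_{A_i}$.*

Proofs are in Appendix A.

**Approximation.** Throughout, $\varepsilon=\eta+1/n$. The letter $C$ denotes constants that depend only on a positive lower bound for $\sigma$. Learning curves can jump, so I compare them both horizontally and vertically. For nondecreasing functions with values in $[0,1]$, write $F\approx\tilde F$ if

$$
\tilde F\big((1-\gamma)n\big)-\gamma\;\le\; F(n)\;\le\;\tilde F\big((1+\gamma)n\big)+\gamma,\qquad \gamma=C\varepsilon^{1/96},
$$

for every $n$ such that $\gamma<1$.

## 3 Inference

### 3.1 Two Transforms

For $n\ge0$ and $u>0$, let

$$
\kappa(n,u)=n\log(n/u)-n+u .
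$$

This function is nonnegative and jointly convex, and it vanishes when $n=u$. Define

$$
G^{\uparrow}(n)=\sup_{u>0}\{G(u)-\kappa(n,u)\},\qquad
W^{\downarrow}(u)=\inf_{m\ge0}\{W(m)+\kappa(m,u)\}.
$$

Let $\mathcal C(b)$ be the set of convex functions on $[0,\infty)$ that vanish at $0$ and have slopes in $[0,b]$.

**Lemma 2 (Transforms).** *Let $S<1$ and $b=-\log(1-S)$.*

1. *If $G\in\mathcal C(S)$, then $G^\uparrow\in\mathcal C(b)$. For $n>0$, every maximizer $u$ lies in $[n,n/(1-S)]$ and satisfies $G'(u)=1-n/u$. Moreover, $\log(u/n)$ is a subgradient of $G^\uparrow$ at $n$, so $u/n$ is nondecreasing in $n$.*
2. *If $W\in\mathcal C(b)$, then $W^\downarrow\in\mathcal C(S)$. The minimizer $m$ is unique and lies in $[(1-S)u,u]$. It satisfies $(W^\downarrow)'(u)=1-m/u$, and $\log(u/m)$ is a subgradient of $W$ at $m$.*

### 3.2 The Value of a Dataset

Imagine studying source $k$ in isolation, by observing its effect in white noise:

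$$
Y_k(u)=uf_k+B_k(u).
$$

This equation is read coordinate by coordinate in an orthonormal basis of $L^2(\mu_k)$. The coordinates of the $B_k$ are standard Brownian motions, independent of each other and of everything else. Define

$$
\psi_k(u)=\mathbb E\big\|\mathbb E[f_k\mid Y_k(u)]\big\|^2,\qquad \psi_T=\sum_{k\in T}\psi_k,\qquad G_T(u)=\int_0^u\psi_T .
$$

Then $G_T\in\mathcal C(S(T))$, and $G_T$ is additive in $T$. The *effective sample size* $u_T(n)$ is the largest maximizer of $G_T(u)-\kappa(n,u)$. By Lemma 2,

$$
u_T(n)=\frac{n}{1-\psi_T(u_T(n))}. \tag{2}
$$

**Theorem 1 (Value of a Dataset).** *For all $P\subseteq T\subseteq\mathcal K$:*

1. *$|W_T(n)-G_T^\uparrow(n)|\le Cn\,\varepsilon^{1/16}$ for every $n>0$;*
2. *$V(\cdot,T,P)\approx\psi_P(u_T(\cdot))$;*
3. *$\sum_{k\in T}V_{\{k\}}\approx\psi_T$.*

Training data therefore matter through a single number, the sample size divided by the unexplained variance. The unexplained variance includes the effects of unobserved sources. It also includes the part of the observed sources that has not yet been learned. Learning one source thus helps to learn the others, and this feedback can give (2) several solutions.

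## 4 The Merger Formula

The functions $G_A$ are not observable. One would like to recover them from the learning curves and add them up, but full recovery is impossible. When a learning curve jumps, the effective sample size skips an interval, and the curve does not determine $G_A$ there. It determines only the *ironed* function $G_A^{\uparrow\downarrow}\ge G_A$.

The next result shows that the missing information is never needed.

**Lemma 3 (Ironing Is Harmless).** *If $G_1\in\mathcal C(S_1)$, $G_2\in\mathcal C(S_2)$ and $S_1+S_2<1$, then*

$$
\big(G_1^{\uparrow\downarrow}+G_2\big)^\uparrow=(G_1+G_2)^\uparrow .
$$

The intuition is that an effective sample size skipped by one firm is also skipped by every merger that includes it.

**Theorem 2 (Merger Formula).** *Let $(A_i)$ be any finite or countable partition of $T$ among firms. From their stand-alone curves, define*

$$
\widehat W(n)=\max_{u>0}\Big\{\sum_i\min_{n_i\ge0}\big[W_{A_i}(n_i)+\kappa(n_i,u)\big]-\kappa(n,u)\Big\}. \tag{3}
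$$

*Let $\hat u(n)$ be the largest maximizer, and let $\widehat V(n)=1-n/\hat u(n)$. Then*

$$
|W_T(n)-\widehat W(n)|\le Cn\,\varepsilon^{1/32}\quad\text{for all } n>0,\qquad\text{and}\qquad V_T\approx\widehat V .
$$

*The constants do not depend on the sources, their priors, or the number of firms.*

To connect (3) with (1), let $n_i$ be the minimizers at $u=\hat u(n)$, and put $v_i=1-n_i/u$. By Lemma 2, $v_i$ lies between the left and right limits of $V_{A_i}$ at $n_i$, and

$$
\widehat V(n)=\sum_i v_i,\qquad \frac{n_i}{1-v_i}=\frac{n}{1-\widehat V(n)} . \tag{4}
$$

So (1) is the first-order condition of (3).

## 5 Managerial Implications

**Valuing an Acquisition.** Each party measures its learning curve for the common target and reports the curve. No covariates change hands.

For example, suppose two firms each explain 15% of the variance with $n$ observations, and their curves are proportional to sample size until they level off at 25%. The unique solution of (4) is $n_i=4n/3$ and $v_i=0.2$. The merged firm explains 40% of the variance, so the synergy is ten percentage points.

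**What Must Be Measured.** The formula uses the stand-alone curves at sample sizes up to $n/(1-S(T))$. Valuing a merger at the largest available sample therefore requires extrapolating them. The curves are those of optimal prediction, and a particular algorithm may fall short of them.

## 6 Applications

### 6.1 Efficiency Claims

In (4) we have $v_i\le V_{A_i}(n_i)$ and $n_i\le\hat u(n)\le n/(1-S(T))$. Lemma 1 and Theorem 2 then give the following.

**Corollary 1 (No Scope without Scale).** *For every partition $(A_i)$ of $T$,*

$$
0\le V_T(n)-\sum_iV_{A_i}(n)\le\sum_i\Big[V_{A_i}\Big(\frac{(1+\gamma)n}{1-S(T)}\Big)-V_{A_i}(n)\Big]+\gamma .
$$

Incumbents sometimes argue that further observations are nearly worthless, so that scale is no barrier to entry. Merging firms sometimes argue that combining their data yields large synergies. In this model the two arguments cannot both hold for the same firms and the same prediction task.

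### 6.2 The Price of Fragmentation

Suppose each $f_k$ has a centered Gaussian prior on $L^2(\mu_k)$. This covers ridge regression and Gaussian process regression. Let $(\lambda_j)$ list the eigenvalues of the prior covariances of the sources in $T$. Then $\psi_T(u)=\sum_j u\lambda_j^2/(1+u\lambda_j)$, and

$$
u(1-\psi_T(u))=u(1-S(T))+\sum_j\frac{u\lambda_j}{1+u\lambda_j}
$$

is strictly increasing. Theorem 1 therefore gives $V_T\approx\bar V$, where $\bar V(n)$ is the unique solution in $[0,1)$ of

$$
\bar V=\sum_j\frac{\lambda_j^2}{\lambda_j+(1-\bar V)/n}. \tag{5}
$$

Equation (5) is familiar from Tse and Hanly (1999) and Sollich (1999). It is the formula of Colla Rizzi (2025, Proposition 2), with $1-\bar V$ in place of $1-S(T)$.

**Proposition 1 (Price of Fragmentation).** *Under centered Gaussian priors, every partition $(A_i)$ of $T$ satisfies*

$$
\sum_iV_{A_i}(n)\;\ge\;\frac{V_T(n)}{1+V_T(n)}-C\varepsilon^{1/96}.
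$$

*The bound is sharp. For each $v\in(0,1)$, there is a sequence of such economies along which $V_T(n)\to v$ and $\sum_iV_{A_i}(n)\to v/(1+v)$.*

Up to the error term, complete fragmentation thus preserves at least half the value of data. If the merged firm would explain 10% of the variance, a merger raises total value by at most 10%. Appendix B proves the factor two with no error term in the working model of Colla Rizzi (2025).

### 6.3 Tipping

Without Gaussian priors, monotonicity is the only restriction on the shape of $\psi$.

**Proposition 2 (Every Shape Occurs).** *Let $\psi^1,\dots,\psi^N$ be nonnegative nondecreasing functions with $\psi^i(\infty)>0$ and $\sum_i\psi^i(\infty)=1-\sigma^2$. There are economies with firms $A_1,\dots,A_N$, linear effects, independent Gaussian covariates and $\eta\to0$, and there are scales $M\to\infty$, such that*

$$
G_{A_i}(Mu)/M\to\int_0^u\psi^i\quad\text{locally uniformly in } u .
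$$

Since $\kappa$ is homogeneous of degree one, Theorem 1 gives the limiting curve of every coalition at its continuity points. In the two examples below, $n$ is measured in units of $M$.

**Unbounded Synergies and Substitution.** Take three firms with $\psi^i(u)=0.3\cdot\mathbf 1\{u\ge1\}$. A coalition with signal $S$ has

$$
G(u)=S(u-1)^+,\qquad G^\uparrow(n)=\max\{0,\,-n\log(1-S)-S\}.
$$

Its value jumps from $0$ to $S$ at $n=S/\log\frac1{1-S}$. This is an all-or-nothing transition of the kind studied by Reeves, Xu and Zadik (2019).

| Coalition | Threshold | Value at $n=0.5$ | Value at $n=0.75$ |
|---|---|---|---|
| One firm | 0.841 | 0 | 0 |
| Two firms | 0.655 | 0 | 0.6 |
| Three firms | 0.391 | 0.9 | 0.9 |

At $n=0.5$, only a monopolist can predict at all. At $n=0.75$, the second dataset adds $0.6$ and the third adds $0.3$. The supermodularity found by Colla Rizzi (2025, Proposition 3) thus depends on the prior, even when effects are linear and covariates are independent. Superadditivity does not.

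**Mergers Can Create Tipping.** Take two firms with $\psi^i(u)=\min\{u/(1+u),\,0.4\}$. By (2), each has the concave learning curve $\min\{n,0.4\}$. For the merged firm, (2) reads $n=u(1-u)/(1+u)$ when $u\le2/3$. The right side is strictly decreasing on $(\sqrt2-1,\,2/3)$. The effective sample size increases with $n$, so it cannot pass through this interval continuously. The merged curve therefore jumps. Evidence of diminishing returns at each party does not rule out increasing returns after the merger.

## 7 Conclusion

When a target is the sum of many small independent effects, the value of combining datasets is determined by their separate learning curves. The same formula covers the bounded synergies of Gaussian models and the tipping of sparse ones, and the curves reveal which case applies.

The result has limits. It excludes interactions and correlation across sources, as well as individually large sources. The exponents in the error bounds are not optimized. They establish uniform convergence but give little numerical control at realistic sample sizes. How accurate (1) is in practice can be tested on any dataset whose covariates can be split into independent groups.

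## A Proofs

The error bounds in Theorems 1 and 2 and Propositions 1 and 3 are trivial when $\varepsilon$ exceeds a positive constant depending on $\sigma$. I therefore assume that $\varepsilon$ is small, and in particular that $\varepsilon\le1$.

### A.1 Preliminary Results

**Proof of Lemma 1.** The optimal prediction is $\sum_{k\in P}\mathbb E[f_k\mid D_T^n](x_k)$, and the value is its second moment. Given $D_T^n$, the terms are independent and centered, which gives the formula. By Jensen's inequality, each term increases with the information in the training data and is at most $s_k$. ∎

**Proof of Lemma 2.** (1) The objective has slope $G'(u)-1+n/u$, which is positive for $u<n$ and negative for $u>n/(1-S)$. At a maximizer, the convex function $G$ is touched from above by a smooth function. It is therefore differentiable there, with $G'(u)=1-n/u$.

Substituting $u=nr$ gives
$$
G^\uparrow(n)=\sup_{r>0}\{G(nr)-n(r-1-\log r)\},
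$$
so $G^\uparrow$ is convex. It is touched from below at $n$ by $G(u)-\kappa(\cdot,u)$, whose slope is $\log(u/n)\in[0,b]$. Finally, $0\le G^\uparrow(n)\le bn$.

(2) The objective is strictly convex in $m$. Its first-order condition says that $\log(u/m)$ is a subgradient of $W$, which locates $m$. Joint convexity makes $W^\downarrow$ convex. Also
$$
0\le W^\downarrow(u)\le\inf_m\{bm+\kappa(m,u)\}=Su,
$$
so $W^\downarrow\in\mathcal C(S)$. It is touched from above at $u$ by $W(m)+\kappa(m,\cdot)$, whose slope is $1-m/u$. ∎

**Proof of Lemma 3.** The definitions give $G_1^{\uparrow\downarrow}\ge G_1$, and hence one inequality. For the other, fix $n,u_0>0$. The function $G_2$ is convex and nondecreasing in $\log u$. So there is $c\ge0$ such that $G_2(u)\ge G_2(u_0)+c\log(u/u_0)$ for all $u$. With $m=n+c$, this is equivalent to

$$
G_2(u)-\kappa(n,u)\ge G_2(u_0)-\kappa(n,u_0)+\kappa(m,u_0)-\kappa(m,u).
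$$

Add $G_1(u)$ and take the supremum over $u$:

$$
\begin{aligned}
(G_1+G_2)^\uparrow(n)&\ge G_2(u_0)-\kappa(n,u_0)+\kappa(m,u_0)+G_1^\uparrow(m)\\
&\ge G_2(u_0)+G_1^{\uparrow\downarrow}(u_0)-\kappa(n,u_0).
\end{aligned}
$$

Now take the supremum over $u_0$. ∎

I use three further facts.

**Differentiation.** Suppose $F,\tilde F$ are convex and $|F-\tilde F|\le C\delta^2n$ on $[0,2n]$, where $0<\delta<1$. Comparing chords of length $\delta n$ gives, for any choice of subgradients,

$$
\tilde F'((1-\delta)n)-2C\delta\le F'(n)\le\tilde F'((1+\delta)n)+2C\delta . \tag{6}
$$

**Likelihood Ratios.** Suppose $\mathbb Ee^{-X}\le1$. Then

$$
\mathbb E|X|\le\mathbb EX+2,\qquad\text{and}\qquad \mathbb EX^2\le\mathbb EU^2+2\,\mathbb EU\ \text{ if } X\le U\in L^2. \tag{7}
$$

Both follow from bounds on the negative part: $x_-\le e^{-x}$ and $x_-^2\le2(e^{-x}-1+x)$.

**The I-MMSE Identity.** Let $f$ be a square-integrable random element of a separable Hilbert space. Let $Y(t)=tf+B(t)$, where $B$ is independent of $(f,\mathcal G)$ and $\mathcal G$ is a $\sigma$-field. Then $Y(t)$ is sufficient for its own past, and

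$$
2I(f;Y(h)\mid\mathcal G)=\int_0^h\mathbb E\big\|f-\mathbb E[f\mid\mathcal G,Y(t)]\big\|^2dt . \tag{8}
$$

In finite dimension this is due to Guo, Shamai and Verdú (2005). The general case follows by letting the number of coordinates grow. The left side converges monotonically, and the right side converges by the martingale and dominated convergence theorems.

### A.2 An Information Formula

Fix $T$, an integer $n\ge1$, and bounded *head starts* $v_k\ge0$. Write $f=(f_k)_{k\in T}$, which is an element of $\bigoplus_{k\in T}L^2(\mu_k)$, and write $Y(u)=(Y_k(v_k+u))_{k\in T}$.

Consider predicting $y$ for a new individual from $(x_T,D_T^m,Y(u))$. Let $R(m,u)\in[\sigma^2,1]$ be the minimum mean squared error, and let $H(m,u)$ be the conditional differential entropy of $y$. Both are nonincreasing in $u$. Define

$$
L=\log(2\pi e)-2H,\qquad \Gamma=L+\log R,
$$

$$
G(u)=\int_0^u(1-R(0,t))\,dt,\qquad \Phi(m,u)=G(u)+\sum_{j<m}L(j,u).
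$$

We have $\Gamma\ge0$, because the Gaussian distribution maximizes entropy for a given variance. Also, $1-R(0,u)=\sum_{k\in T}\psi_k(v_k+u)$.

Let $Z=Y(u+h)-Y(u)$. By the chain rule, and because $Z$ and $D_T^m$ are independent given $(f,Y(u))$,

$$
\sum_{j<m}[L(j,u+h)-L(j,u)]=2I(f;Z\mid Y(u))-2I(f;Z\mid D_T^m,Y(u)).
$$

Hence (8) gives

$$
\Phi(m,u+h)-\Phi(m,u)=\int_u^{u+h}(1-R(m,t))\,dt . \tag{9}
$$

**Proposition 3 (Information Formula).** *We have*
$$
|\Phi(n,0)-G^\uparrow(n)|+\sum_{m<n}\Gamma(m,0)\le Cn\,\varepsilon^{1/16}.
$$

The proof rests on three lemmas. Together they show that $\Gamma$ is small wherever $R$ is not falling quickly in $u$.

**Lemma 4 (Concentration).** *Let $p$ be the conditional density of $\mathbf y=(y^1,\dots,y^m)$ given $Y(u)$ and the training covariates, and let $\ell(m,u)=-\log p(\mathbf y)$. Then $\operatorname{Var}\ell(m,u)\le C(m+m^2\eta)$.*

*Proof.* The variable $\ell$ is a function of the noise vector $\boldsymbol\xi$ and the independent blocks $(\theta_k,(x_k^i)_{i\le m},B_k)$. It is square integrable: it is bounded below, and Jensen's inequality bounds it above by a quadratic.

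Let $\mathbf f_k=(f_k(x_k^i))_{i\le m}$. Let $\mathbf f_k'$ be a fresh draw from its conditional law given $Y(u)$ and the training covariates, and let $\mathbb E'$ average over this draw. This law depends only on block $k$, and the sources are independent under this conditioning.

Let $e^{-\phi_k}$ be the conditional density of $\mathbf y_{-k}=\mathbf y-\mathbf f_k$. Neither $\phi_k$ nor $\mathbf y_{-k}$ depends on block $k$. Put

$$
X_k=\ell-\phi_k(\mathbf y_{-k})=-\log\mathbb E'\exp\{\phi_k(\mathbf y_{-k})-\phi_k(\mathbf y_{-k}+\mathbf f_k-\mathbf f_k')\}.
$$

Integrating first over $\mathbf y_{-k}$ shows that $\mathbb Ee^{-X_k}=1$. Since $e^{-\phi_k}$ is a mixture of Gaussian densities with covariance $\sigma^2I$, we have $\nabla^2\phi_k\preceq\sigma^{-2}I$. Jensen's inequality then gives

$$
X_k\le U_k:=\big\langle\nabla\phi_k(\mathbf y_{-k}),\,\mathbf f_k-\mathbb E'\mathbf f_k'\big\rangle+\frac{1}{2\sigma^2}\mathbb E'|\mathbf f_k-\mathbf f_k'|^2 .
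$$

The two vectors in the inner product are independent. The first is a conditional expectation of $\boldsymbol\xi/\sigma$, so its expected squared norm is at most $m/\sigma^2$. The coordinates of the second are centered and uncorrelated, because effects are centered, and each has variance at most $s_k$. Also, $\mathbb E|\mathbf f_k-\mathbf f_k'|^4\le16m^2\,\mathbb E[f_k(x_k)^4]$. Therefore

$$
\mathbb EU_k\le Cms_k,\qquad \mathbb EU_k^2\le C\big(ms_k+m^2\,\mathbb E[f_k(x_k)^4]\big).
$$

By (7), $\sum_k\mathbb EX_k^2\le C(m+m^2\eta)$.

The Efron–Stein inequality bounds $\operatorname{Var}\ell$ by the sum, over the independent inputs, of the expected variance in that input alone. It extends to countably many inputs by martingale convergence. Block $k$ contributes at most $\mathbb EX_k^2$. By the Gaussian Poincaré inequality, $\boldsymbol\xi$ contributes at most $\sigma^2\,\mathbb E|\nabla\log p(\mathbf y)|^2\le m$. Both inequalities are in Boucheron, Lugosi and Massart (2013, Chapter 3). ∎

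For the next two lemmas, fix $m\le n$, $u\ge0$ and $0<h\le n$. Put

$$
\mathcal F=\sigma(D_T^m,Y(u)),\qquad a=\mathbb E[f\mid\mathcal F],
$$
$$
\Delta=R(m,u)-R(m,u+h),\qquad \omega=\Delta+n\sqrt\varepsilon/h .
$$

Each of $\sqrt\eta$, $h^{-1/2}$ and $h^{-1}$ is at most $n\sqrt\varepsilon/h$.

**Lemma 5 (Posterior Errors).** *Let $f^1,f^2$ be independent draws of $f$ from the posterior given $\mathcal F$. Then*

$$
\mathbb E\Big|\,\|f-a\|^2-\mathbb E\|f-a\|^2\Big|\le C\omega,\qquad \mathbb E\big|\langle f^1-a,f^2-a\rangle\big|\le C\omega .
$$

*Proof.* Write $Z=hf+\zeta$, where $\zeta$ is the Brownian increment. By the Cameron–Martin formula, the law of $hg+\zeta$ has log-density
$$
\Lambda(g)=\langle g,Z\rangle-\tfrac h2\|g\|^2
$$
at $Z$, relative to the law of $\zeta$. Let $\Lambda^m$ be the corresponding log-density of the conditional law of $Z$ given $(D_T^m,Y(u))$. Let $\iota^m=\Lambda(f)-\Lambda^m$. Bayes' rule gives

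$$
\iota^m=\iota^0+\ell(m,u+h)-\ell(m,u).
$$

Without training data the posterior is a product, so $\iota^0=\sum_{k\in T}\iota_k$ with independent terms. Each term is a log-likelihood ratio, so $\mathbb Ee^{-\iota_k}\le1$. Let $f_k'$ be a draw from the posterior given $Y(u)$. By Jensen's inequality,

$$
\iota_k\le\langle f_k-\mathbb E'f_k',\zeta_k\rangle+\tfrac h2\,\mathbb E'\|f_k-f_k'\|^2 .
$$

So (7) gives $\operatorname{Var}\iota^0\le C(h+h^2\eta)$. With Lemma 4, $\operatorname{Var}\iota^m\le Cn^2\varepsilon$.

Now let $X=\Lambda^m-\Lambda(a)$, which also satisfies $\mathbb Ee^{-X}\le1$. Expanding $\Lambda(f)-\Lambda(a)$ gives

$$
\tfrac h2\|f-a\|^2=\iota^m+X-\langle f-a,\zeta\rangle .
$$

Take expectations and apply (8) to $\mathbb E\iota^m=I(f;Z\mid\mathcal F)$. This gives $\mathbb EX\le h\Delta/2$, so $\mathbb E|X|\le h\Delta/2+2$ by (7). The last term in the display has variance at most $h$. Subtracting means and dividing by $h/2$ proves the first claim.

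For the second claim, let $(\nu_j)$ be the eigenvalues of the posterior covariance of $f$. Given $\mathcal F$, the best affine estimate of $f$ from $Z$ has error $\sum_j\nu_j/(1+h\nu_j)$. Hence $\mathbb E\sum_jh\nu_j^2/(1+h\nu_j)\le\Delta$. Splitting the eigenvalues at $1/h$ gives

$$
\Big(\sum_j\nu_j^2\Big)^{1/2}\le2\sum_j\frac{h\nu_j^2}{1+h\nu_j}+\Big(\frac1h\sum_j\nu_j\Big)^{1/2}.
$$

The left side is the conditional root mean square of $\langle f^1-a,f^2-a\rangle$. The right side has expectation at most $2\Delta+h^{-1/2}$. ∎

**Lemma 6 (Prediction Errors Are Gaussian).** *We have $\Gamma(m,u)\le C\omega^{1/3}$.*

*Proof.* Set $a_k=0$ for $k\notin T$. For the new individual, put $e_k=f_k(x_k)-a_k(x_k)$. Given $(\mathcal F,\theta)$, the $e_k$ are independent and centered, with total variance

$$
Q=\|f-a\|^2+\sum_{k\notin T}\|f_k\|^2 .
$$

We have $\mathbb EQ=R(m,u)-\sigma^2$. The last sum has variance at most $\eta$, so Lemma 5 gives $\mathbb E|Q-\mathbb EQ|\le C\omega$. By Cauchy–Schwarz, $\sum_k\mathbb E|e_k|^3\le4\sqrt\eta$.

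Let $\varphi(t)=\mathbb E[e^{it\sum_ke_k}\mid\mathcal F,x_T]$ and $\varphi_0(t)=e^{-t^2\mathbb EQ/2}$. Lindeberg's bound states that the characteristic function of a sum of independent centered variables is within $|t|^3\sum_k\mathbb E|e_k|^3$ of the Gaussian one with the same variance. Applying it given $(\mathcal F,\theta)$ yields

$$
|\mathbb E\varphi(t)-\varphi_0(t)|\le C\omega(t^2+|t|^3).
$$

Next, given $(\mathcal F,x_T)$, draw two independent copies of $(\theta,x_{\mathcal K\setminus T})$, with errors $e_k^1$ and $e_k^2$. Then $\mathbb E|\varphi(t)|^2=\mathbb Ee^{it\sum_k(e_k^1-e_k^2)}$. Given $(\mathcal F,\theta^1,\theta^2)$, the differences $e_k^1-e_k^2$ are independent and centered, with total variance
$$
Q^1+Q^2-2\langle f^1-a,f^2-a\rangle .
$$
Lindeberg's bound and Lemma 5 give $\big|\mathbb E|\varphi|^2-\varphi_0^2\big|\le C\omega(t^2+|t|^3)$. Combining the two estimates, $\mathbb E|\varphi-\varphi_0|^2$ obeys a bound of the same form.

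Let $p$ now denote the conditional density of $\sum_ke_k+\sigma\xi$ given $(\mathcal F,x_T)$. Let $g$ be the $\mathcal N(0,R(m,u))$ density. Their Fourier transforms are $\varphi$ and $\varphi_0$ multiplied by $e^{-\sigma^2t^2/2}$. By Fourier inversion and Plancherel's identity,

$$
\|\mathbb Ep-g\|_\infty\le C\omega,\qquad \mathbb E\|p-g\|_2^2\le C\omega .
$$

For any $\lambda>0$,
$$
p\log\frac p{g+\lambda}\le\frac{p(p-g)}{g+\lambda}=\frac{(p-g)^2+g(p-g)}{g+\lambda}.
$$
Since $\Gamma/2=\mathbb E\int p\log p-\int g\log g$, it follows that

$$
\frac\Gamma2\le\int g\log\Big(1+\frac\lambda g\Big)+\int(\mathbb Ep-g)\Big[\log\Big(1+\frac g\lambda\Big)+\frac g{g+\lambda}\Big]+\frac{\mathbb E\|p-g\|_2^2}{\lambda}.
$$

The first term is at most $C\sqrt\lambda$, because $\log(1+z)\le\sqrt z$. The other two are at most $C\omega/\lambda$. Take $\lambda=\omega^{2/3}$. ∎

**Proof of Proposition 3.** Let $w=n\varepsilon^{1/8}$, and let $z$ be uniform on $[0,w]$. Call a map $z\mapsto u(z)\ge0$ *expanding* if $u(z')-u(z)\ge z'-z$ whenever $z'\ge z$. In that case $u(z)$ has a density bounded by $1/w$, so for any $h>0$,

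$$
\mathbb E_z[R(m,u(z))-R(m,u(z)+h)]\le h/w . \tag{10}
$$

Taking $h=n\varepsilon^{5/16}$ in Lemma 6 and using Jensen's inequality gives

$$
\mathbb E_z\,\Gamma(m,u(z))\le C\varepsilon^{1/16}. \tag{11}
$$

Consider a path with $u_n=z$ and $u_m=u_{m+1}+r_m$, which trades observations for white-noise precision. By (9),

$$
\Phi(n,z)=G(u_0)+\sum_{m<n}\Big[L(m,u_{m+1})-\int_{u_{m+1}}^{u_m}(1-R(m,t))\,dt\Big]. \tag{12}
$$

*Lower bound.* Take $r_m=r\in[1,\sigma^{-2}]$, where $nr$ attains the maximum in $G^\uparrow(n)$. We have $L\ge-\log R$ and $rR-\log R\ge1+\log r$. So each bracket in (12) is at least

$$
-(r-1-\log r)-r\,[R(m,u_{m+1})-R(m,u_m)].
$$

Average over $z$ and use (10) with $h=r$. Since $G(u_0)\ge G(nr)$ and $\Phi(n,z)\le\Phi(n,0)+w$,

$$
\Phi(n,0)\ge G^\uparrow(n)-w-Cn/w .
$$

Both error terms are at most $Cn\varepsilon^{1/16}$, because $n\varepsilon\ge1$.

*Upper bound.* Take $r_m=1/R(m,u_{m+1})$. Since $R$ is nonincreasing in $u$, every $u_m$ is an expanding function of $z$. Each bracket in (12) is at most
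$$
\Gamma(m,u_{m+1})-(r_m-1-\log r_m).
$$
Let $\bar r$ be the mean of the $r_m$. By convexity,

$$
\Phi(n,0)\le\Phi(n,z)\le G(n\bar r)+w-\kappa(n,n\bar r)+\sum_{m<n}\Gamma(m,u_{m+1}).
$$

Averaging with (11) gives $\Phi(n,0)\le G^\uparrow(n)+Cn\varepsilon^{1/16}$.

*Removing the white noise.* Fix $z$. Let $p_0$ be the density of $y$ given $(x_T,D_T^m,Y(0))$, and let $p_1$ be its density given $Y(z)$ as well. Their squared Hellinger distance $\mathsf h^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$ is at most $\min\{2,\mathrm{KL}(p_1\|p_0)\}$. Hence
$$
\mathbb E\mathsf h^4\le2\,\mathbb E\,\mathrm{KL}(p_1\|p_0)=L(m,z)-L(m,0).
$$

By Cauchy–Schwarz, the squared difference between the means of $p_1$ and $p_0$ is at most $2\mathsf h^2\int y^2(p_0+p_1)$. Its expectation is $R(m,0)-R(m,z)$. Since $\mathbb Ey^4\le3+4\eta\le7$, another use of Cauchy–Schwarz gives

$$
R(m,0)-R(m,z)\le C\sqrt{L(m,z)-L(m,0)} .
$$

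By (9), $\sum_{m<n}[L(m,z)-L(m,0)]\le w$. As $L$ is nondecreasing in $u$ and $R\ge\sigma^2$,

$$
\sum_{m<n}\Gamma(m,0)\le\sum_{m<n}\Gamma(m,z)+C\sqrt{nw}.
$$

Average with (11), and note that $\sqrt{nw}=n\varepsilon^{1/16}$. ∎

### A.3 The Value of a Dataset

**Proof of Theorem 1, Part 1.** Without head starts, $G=G_T$ and $W_T(n)=\Phi(n,0)-\sum_{m<n}\Gamma(m,0)$. Proposition 3 proves the claim for integer $n$. Both functions are Lipschitz and vanish at zero, so it extends to real $n$. ∎

The bound $n(\eta+1/n)^{1/16}$ increases with $n$. Part 1 therefore holds uniformly over arguments in $[0,2n/\sigma^2]$, with error $Cn\varepsilon^{1/16}$.

**Proof of Theorem 1, Part 2.** Let $\delta=\varepsilon^{1/48}$. Give the sources in $P$ the head start $v=\delta^2n$, and the others none. The corresponding function $G$ is

$$
G^v(u)=G_T(u)+G_P(u+v)-G_P(u)-G_P(v).
$$

Apply the argument for (9) to the channel $Y_P$ alone. It shows that the head start raises $\Phi(\lfloor n\rfloor,0)$ by

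$$
\int_0^v\Big[\sum_{k\in P}\mathbb E\big\|\mathbb E[f_k\mid D_T^n,Y_P(t)]\big\|^2-\psi_P(t)\Big]dt\;\ge\; vV(n,T,P)-G_P(v).
$$

Let $\tilde u$ maximize $G^v-\kappa(n,\cdot)$. Proposition 3, applied with and without the head start, gives

$$
vV(n,T,P)\le\big[G_T(\tilde u)-\kappa(n,\tilde u)-G_T^\uparrow(n)\big]+v\,\psi_P(\tilde u+v)+C\delta^3n .
$$

The bracket is nonpositive, so $V(n,T,P)\le\psi_P(\tilde u+v)+C\delta$. The same display shows that the bracket is at least $-C\delta^2n$.

Let $n'=(1+\delta)n$ and $u'=u_T(n')$. We then have

$$
G_T(\tilde u)-\kappa(n,\tilde u)\ge G_T(u')-\kappa(n,u')-C\delta^2n,
$$
$$
G_T(u')-\kappa(n',u')\ge G_T(\tilde u)-\kappa(n',\tilde u).
$$

Adding these gives $\log(\tilde u/u')\le C\delta$. The ratio $u_T(m)/m$ is at least one and nondecreasing, so $\tilde u+v\le u_T((1+C\delta)n)$. Thus

$$
V(n,T,P)\le\psi_P\big(u_T((1+C\delta)n)\big)+C\delta . \tag{13}
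$$

For the lower bound, write $\bar V=\psi_T\circ u_T$, and take $\rho=C\delta$ with $C$ large enough. By Part 1, Lemma 2 and (6), we have $V_T(m)\ge\bar V(m-\rho n)-\rho$ for $m\in[n/2,n]$. Subtract (13), applied at $m$ to $T\setminus P$:

$$
V(m,T,P)\ge\psi_P(u_T(m+\rho n))-\big[\bar V(m+\rho n)-\bar V(m-\rho n)\big]-2\rho .
$$

The average of the bracket over $m\in[(1-\sqrt\rho)n,n]$ is at most $2\sqrt\rho$. Choose an $m$ at which it is no larger than that. By monotonicity,

$$
V(n,T,P)\ge\psi_P\big(u_T((1-\sqrt\rho)n)\big)-4\sqrt\rho ,
$$

and $\sqrt\rho=C\varepsilon^{1/96}$. ∎

Part 3 and Theorem 2 involve sums over arbitrarily many firms, so the errors in Part 1 cannot simply be added. The next lemma deals with this. Write $U_A(u)=\int_0^uV_A$.

**Lemma 7 (Small Firms).** *Let $\delta=\varepsilon^{1/32}$, and let $(A_i)$ be disjoint sets with $S(A_i)\le\delta$. On $[0,2n/\sigma^2]$, the functions $\sum_iW_{A_i}^\downarrow$, $\sum_iU_{A_i}$ and $\sum_iG_{A_i}$ differ by at most $C\delta n$.*

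*Proof.* Let $A$ have signal $S$, and put $b=-\log(1-S)$. The bounds on slopes give

$$
\begin{aligned}
0&\le W_A(u)-U_A(u)\le(b-S)u,\\
0&\le W_A(u)-W_A^\downarrow(u)\le\sup_m\{b(u-m)-\kappa(m,u)\}=(b-S)u,\\
0&\le G_A^\uparrow(u)-G_A(u)\le\sup_t\{S(t-u)-\kappa(u,t)\}=(b-S)u .
\end{aligned}
$$

Since $b-S\le CS^2$, the first two sums in the lemma differ by at most $C\delta n$. With Part 1 of Theorem 1, these bounds also give, for every $A$,

$$
|U_A-G_A|\le Cn\big(S(A)^2+\varepsilon^{1/16}\big)\quad\text{on }[0,2n/\sigma^2]. \tag{14}
$$

*Upper bound.* Collect the firms into at most $1+1/\delta$ groups, each with signal at most $2\delta$. Apply Lemma 1 and (14) to each group. This gives $\sum_iU_{A_i}\le\sum_iG_{A_i}+C\delta n$.

*Lower bound.* Fix one firm $A$, with signal $S$, and let $\eta_A=\sum_{k\in A}\mathbb E[f_k(x_k)^4]$. Let $J=\lfloor\delta/S\rfloor$, so that $\delta/2\le JS\le\delta$. Form a new economy by adding $J-1$ independent copies of the sources of $A$ to the target, and dividing the target by $\sqrt c$, where $c=1+(J-1)S\le1+\delta$. Its noise variance is at least $\sigma^2/2$, and its granularity is at most $\eta+\eta_A/S$.

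Let $B$ consist of $A$ and its copies. In the new economy,

$$
G_B(u)=JG_A(u/c)\ge JG_A(u)-\delta^2u,\qquad V_B\le JV_A,
$$

where $G_A$ and $V_A$ refer to the original economy. To see the second inequality, consider the terms of one copy in Lemma 1. Revealing the parameters of the other copies can only raise them. The effects of those copies can then be subtracted from the target, which leaves the original dataset of $A$.

Apply (14) to $B$ and divide by $J\ge\delta/(2S)$:

$$
U_A\ge G_A-\frac{Cn}{\delta}\,S\big[\delta^2+(\eta_A/S)^{1/16}\big].
$$

By Hölder's inequality, $\sum_iS(A_i)^{15/16}\eta_{A_i}^{1/16}\le\eta^{1/16}\le\delta^2$. Summing over firms gives $\sum_iU_{A_i}\ge\sum_iG_{A_i}-C\delta n$. ∎

**Proof of Theorem 1, Part 3.** Every source has $s_k\le\sqrt\eta\le\varepsilon^{1/32}$. Apply Lemma 7 to the singletons of $T$, and differentiate using (6). ∎

### A.4 The Merger Formula

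**Proof of Theorem 2.** Let $\delta=\varepsilon^{1/32}$, and call firm $i$ *large* if $S(A_i)>\delta$. There are at most $1/\delta$ large firms. By Lemma 2, $W^\downarrow(u)$ depends only on the values of $W$ on $[0,u]$. Part 1 of Theorem 1 therefore gives

$$
|W_{A_i}^\downarrow-G_{A_i}^{\uparrow\downarrow}|\le C\delta^2n\quad\text{on }[0,2n/\sigma^2].
$$

Sum this over the large firms and apply Lemma 7 to the others. On the same interval,

$$
\Big|\sum_iW_{A_i}^\downarrow-\tilde G\Big|\le C\delta n,\qquad\text{where}\quad \tilde G=\sum_{i\text{ large}}G_{A_i}^{\uparrow\downarrow}+\sum_{i\text{ not large}}G_{A_i}.
$$

Both functions belong to $\mathcal C(1-\sigma^2)$. For sample sizes up to $2n$, the maximizers in their $\uparrow$ transforms thus lie in that interval. Hence $|\widehat W-\tilde G^\uparrow|\le C\delta n$ on $[0,2n]$.

Applying Lemma 3 once for each large firm gives $\tilde G^\uparrow=G_T^\uparrow$. By Part 1 of Theorem 1, $|\widehat W-W_T|\le C\delta n$ on $[0,2n]$.

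Finally, $-\log(1-V_T)$ and $-\log(1-\widehat V)$ are subgradients of the convex functions $W_T$ and $\widehat W$. So (6), with $\sqrt\delta$ in place of $\delta$, gives $V_T\approx\widehat V$. ∎

### A.5 Applications

**Proof of Proposition 1.** Let $u=n/(1-\bar V)$ and $z_j=u\lambda_j/(1+u\lambda_j)$, so that $\bar V=\sum_j\lambda_jz_j$. Then

$$
\psi_T(n)=\sum_j\lambda_j\frac{(1-\bar V)z_j}{1-\bar Vz_j}.
$$

The fraction is convex in $z_j$ and vanishes at zero. Apply Jensen's inequality with weights $\lambda_j$, placing the remaining weight $1-S(T)$ at zero:

$$
\psi_T(n)\ge\frac{(1-\bar V)\bar V}{1-\bar V^2}=\frac{\bar V(n)}{1+\bar V(n)} .
$$

The function $\psi_T$ is concave and vanishes at zero. So $\psi_T((1+\gamma)n)\le\psi_T((1-\gamma)n)+4\gamma$ when $\gamma\le1/2$. Parts 2 and 3 of Theorem 1 now give

$$
\frac{V_T(n)}{1+V_T(n)}\le\psi_T((1+\gamma)n)+\gamma\le\sum_{k\in T}V_{\{k\}}(n)+6\gamma .
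$$

By Lemma 1, the last sum is at most $\sum_iV_{A_i}(n)$.

For sharpness, fix $S\in(v,1)$. Take $K$ linear Gaussian sources with signal $S/K$, each owned by a different firm, and choose $n$ so that $\bar V(n)=v$. Then $n$ is proportional to $K$, and $\psi_T(n)=(1-v)v/(1-v^2/S)$. Both $\bar V$ and $\psi_T$ are fixed continuous functions of $n/K$. Let $K\to\infty$ and apply Theorem 1. Then let $S\to1$. ∎

**Proof of Proposition 2.** I use sources that are the sections of a sparse superposition code (Joseph and Barron 2012). Let $x\sim\mathcal N(0,I_J)$, let $\theta$ be uniform on $\{1,\dots,J\}$, and let $f=\sqrt s\,x_\theta$. This source has signal $s$ and fourth moment $3s^2$. Put $\tau=(2\log J)/s$. By (8), and since $G\ge0$ and $I(\theta;Y(u))\le\log J$,

$$
G(u)=su-2I(\theta;Y(u))\ge s(u-\tau)^+ .
$$

The gap between the two sides is largest at $u=\tau$. Fix $\alpha>0$. At $u=(1+\alpha)\tau$, the largest of the $J$ relevant coordinates of $Y(u)$ identifies $\theta$ with probability tending to one as $J\to\infty$. Fano's inequality then gives
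$$
G(\tau)\le G((1+\alpha)\tau)\le\alpha s\tau+o(s\tau).
$$
As $\alpha$ is arbitrary, $\sup_u|G(u)-s(u-\tau)^+|=o(s\tau)$.

To obtain a step of height $b$ at $t>0$, use $q$ such sources with $s=b/q$, $M=q^2$ and $J=\lceil e^{Mts/2}\rceil$. As $q\to\infty$, their granularity vanishes and their total $G(Mu)/M$ tends uniformly to $b(u-t)^+$. Sums give every step function with finitely many positive jump points. The integral of $\psi^i$ is a locally uniform limit of integrals of such step functions with total height $\psi^i(\infty)$. A diagonal sequence completes the proof. ∎

## B Extensions

### B.1 An Exact Bound for the Ridge Predictor

The factor two in Proposition 1 holds with no error term, and for arbitrary signals, under the Gaussian working likelihood of Colla Rizzi (2025, Assumption 1). Let $T$ be finite with $S(T)<1$. Let $z_j\sim\mathcal N(0,I_n)$ be independent, and put

$$
K=\sum_{j\in T}s_jz_jz_j'+(1-S(T))I_n .
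$$

In that model the posterior mean of $\beta_j$ has variance $w_j=s_j\,\mathbb E[z_j'K^{-1}z_j]$. The exact value of the dataset is $V^\circ(T)=\sum_{j\in T}s_jw_j$.

**Proposition 4 (Exact Factor Two).** *For every $n\ge2$,*
$$
\sum_{j\in T}V^\circ(\{j\})\le V^\circ(T)\le2\sum_{j\in T}V^\circ(\{j\}).
$$

*Proof.* Let $a_j$ be the value of $w_j$ when $T=\{j\}$. The one-covariate ridge estimator of $\beta_j$ is linear in the target, so its mean squared error is still $1-a_j$ in the model with covariates $T$. The posterior mean does at least as well. Hence $a_j\le w_j\le1$, which gives the lower bound.

Taking the trace of $K^{-1}K$ gives $\sum_jw_j+(1-S(T))\,\mathbb E\operatorname{tr}K^{-1}=n$. Since $\mathbb EK=I_n$, Jensen's inequality gives $\mathbb E\operatorname{tr}K^{-1}\ge n$. Thus $\sum_j(w_j-ns_j)\le0$. Dropping the index $j$, it now suffices to prove

$$
(2n-1)\,s\,(w-2a)\le w-ns\qquad\text{for all } w\in[a,1]. \tag{15}
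$$

Let $X\sim\chi^2_n$, $c=1/s-1$ and $B=X/(X+c)$, so that $a=\mathbb EB$. Apply the identity $\mathbb E[(X-n)\phi(X)]=2\,\mathbb E[X\phi'(X)]$ to $\phi(X)=c/(X+c)$:

$$
ca-n(1-a)=-2\,\mathbb E[B(1-B)]\ge-2a(1-a).
$$

Therefore $1/s\ge n/a-n-1+2a$.

Inequality (15) is linear in $w$, so it is enough to check the endpoints. At $w=a$ it reads $1/s\ge n/a-2n+1$, which holds because $n\ge2$. At $w=1$ it holds because

$$
\frac1s-n-(2n-1)(1-2a)\ge\frac{n(1-2a)^2}{a}\ge0 .\qquad ∎
$$
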